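# Threshold-Free Exponential Extinction of SIR Epidemics on Stationary Networks with Recurrent Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the discrete-time networked SIR model with time-varying infection and healing rates. Zhang, Leung, Butler, and Paré obtained exponential convergence to the healthy states for networks that are symmetric and uniformly below the epidemic threshold. We remove both conditions for stationary ergodic rates, provided that the healing probabilities stay away from one and that a waiting time for the links to recur has finite moments of all orders. Almost surely, and for all initial states simultaneously, the infection decays exponentially, at a rate given by a Lyapunov exponent of the final state. The network may be directed, reducible, rapidly varying, and above threshold. The proof extends the recurrence theorem of Kesten and Atkinson from one stationary sequence to all members of a smooth finite-dimensional family.

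## I. Introduction

A pandemic begins above the epidemic threshold and spreads over contacts that change with the day and the season. In the susceptible-infected-recovered (SIR) model it eventually stops because susceptible individuals are depleted. We ask whether depletion alone ends it exponentially fast on a time-varying network.

Stability results for such networks usually impose a threshold condition. For susceptible-infected-susceptible models, the conditions involve joint spectral radii [2], [3] or slowly varying stable matrices [4]. For the SIR model, [1, Theorem 1] gives global exponential stability (GES) when the infection matrices are symmetric and the linearization at the fully susceptible state has spectral radius uniformly below one. Outside that regime, [1] obtains exponential convergence by controlling the healing rates.

Less is known above threshold. With constant rates on a strongly connected graph, the continuous-time infection eventually decays exponentially [5]; see [6] for the discrete-time model. For a single population, the final susceptible fraction has been compared with the threshold in periodic [7] and random [8] environments. We know of no corresponding result for general stationary networks.

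The difficulty is to exclude a final state exactly on the threshold. A real stationary ergodic sequence whose sums tend to $-\infty$ has negative mean [9], [10], and matrix products have an analogous property [11]. These theorems treat one prescribed susceptible state at a time. On a network the critical states form a continuum, and the final state depends on the entire realization of the rates, so it could be an exceptional member of that continuum. Exceptional members do occur in families of limited smoothness [12]. For the initial phases of smooth quasi-periodic functions they were excluded in [13]. We exclude them for smooth families over any ergodic process.

### A. Paper Contributions

Under the stationarity and recurrence assumptions of Section II, we obtain the following results.

- Almost surely, every trajectory converges exponentially, with no symmetry or threshold condition. We identify the exact rate; see Theorem 1.
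- For strongly connected networks with bounded recurrence times, and with healing rates and initial proportions bounded below, a slow rate has polynomially small probability; see Corollary 1.
- For smooth quasi-periodic rates on a fixed graph, exponential convergence holds for every phase; see Corollary 2.
- Exponential convergence persists under every healing intervention of finite total effort; see Corollary 3.

The main tool, Theorem 2, is a recurrence theorem that does not involve the epidemic model.

### B. Paper Outline

Section II gives the model and the questions. Section III states the stability results, and Section IV develops the recurrence theorem. Section V treats interventions, Section VI gives a counterexample for nonstationary rates, and Section VII concludes. The longer proofs are in the Appendix.

### C. Notation

We write $[n]=\{1,\dots,n\}$, $t^+=\max(t,0)$, and $Q_d=[-1,1]^d$. The all-ones vector is $\mathbf 1$, and $\rho$ is the spectral radius. Inequalities between vectors or matrices are entrywise, as are exponentials and logarithms of vectors. The norm $\|\cdot\|$ is Euclidean for vectors, spectral for matrices, and the supremum norm for functions on a cube. The norm $\|\cdot\|_{C^p}$ is the largest supremum norm of a partial derivative of order at most $p$.

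## II. Model and Problem Formulation

Let $s_i,x_i,r_i$ be the susceptible, infected, and recovered proportions at node $i\in[n]$. A *state* is a choice of these numbers in $[0,1]$ with $s_i+x_i+r_i=1$. Given a step $h>0$, infection rates $B(k)=(\beta_{ij}(k))$, and healing rates $\Gamma(k)=\operatorname{diag}(\gamma_i(k))$, set
$$A_k(s)=I-h\Gamma(k)+h\operatorname{diag}(s)B(k).$$
The model of [1] is
$$
\begin{aligned}
s_i(k+1)&=s_i(k)-hs_i(k)\textstyle\sum_j\beta_{ij}(k)x_j(k),\\
x(k+1)&=A_k(s(k))\,x(k),\\
r_i(k+1)&=r_i(k)+h\gamma_i(k)x_i(k).
\end{aligned}\tag{1}
$$

**Assumption 1.** For all $i,j,k$, we have $\beta_{ij}(k)\ge0$, $\;0<h\gamma_i(k)\le1$, and $h\sum_j\beta_{ij}(k)\le1$.

These are the standing assumptions of [1]. They ensure that (1) maps states to states, that $s(k)$ is nonincreasing, and that $r(k)$ is nondecreasing. We write $s^*=\lim_k s(k)$.

**Assumption 2.** The sequence $(B(k),\Gamma(k))$ is stationary and ergodic.

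As usual, we extend it to all $k\in\mathbb Z$. For $i\ne j$, call $j\to i$ a *link* if $\mathbb P(\beta_{ij}(0)>0)>0$, and let $G$ be the directed graph of links.

Given $\mu\in(0,1)$ and an integer $L\ge1$, divide a window of $nL$ consecutive steps into $n$ consecutive blocks of length $L$. The window is *complete* if each block contains, for each link $j\to i$, a step with $h\beta_{ij}(k)\ge\mu$. Let $\tau$ be the first time $k\ge0$ at which a complete window starts.

**Assumption 3.** For some $\mu$ and $L$, we have $h\gamma_i(k)\le1-\mu$ for all $i,k$, and $\mathbb E\tau^q<\infty$ for all $q\ge1$.

**Remark 1.** For suitable $\mu$ and $L$, the time $\tau$ has a geometric tail if the rates are i.i.d. in time or are driven by an irreducible finite Markov chain. The latter case includes periodic rates. If every link reaches a fixed strength with bounded gaps, one can take $\tau=0$, and the ergodic process is otherwise arbitrary. The graph $G$ need not be connected.

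**Definition 1** ([1]). The healthy states, those with $x=0$, are GES if there are $\alpha>0$ and $\omega\in(0,1)$ such that
$$\|x(k)\|\le\alpha\,\omega^{k-k_0}\|x(k_0)\|\tag{2}$$
for all $k\ge k_0\ge0$ and all states at time $k_0$.

We study three questions.

(i) Does the infection vanish exponentially when no threshold condition holds?

(ii) What is its rate, and for which initial states is (2) uniform?

(iii) Must an intervention be maintained forever to secure exponential convergence?

## III. Stability Analysis

### A. Preliminaries

Let $M(k)=A_k(\mathbf 1)$. A standard comparison argument determines when GES holds.

**Proposition 1.** *Under Assumption 1, the healthy states are GES if and only if there are $\alpha'>0$ and $\omega\in(0,1)$ with $\|M(k-1)\cdots M(k_0)\|\le\alpha'\omega^{k-k_0}$ for all $k\ge k_0\ge0$.*

*Proof.* Sufficiency follows from $0\le A_k(s(k))\le M(k)$. For necessity, take $x(k_0)=\varepsilon\mathbf 1$ and $s(k_0)=(1-\varepsilon)\mathbf 1$, divide (2) by $\varepsilon$, and let $\varepsilon\to0$. Then use $\|P\|\le\|P\mathbf 1\|$, which holds for every nonnegative matrix $P$. ∎

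This contains [1, Theorem 1], because $\|M(k)\|=\rho(M(k))$ when $B(k)$ is symmetric. It also shows that, above threshold, (2) cannot hold uniformly over arbitrarily small initial infections.

For nonempty $V\subseteq[n]$, let $A_k(s)_V$ be the principal submatrix on $V$. For $s\in[0,\infty)^n$, define
$$\Phi_V(k,l;s)=A_{k-1}(s)_V\cdots A_l(s)_V,\qquad
\lambda_V(s)=\inf_{k\ge1}\frac1k\,\mathbb E\log\|\Phi_V(k,0;s)\|.$$
We abbreviate $\lambda=\lambda_{[n]}$. The herd-immunity threshold is the set $\{s:\lambda(s)=0\}$.

**Lemma 1.** *Under Assumptions 1–3, each $\lambda_V$ is finite and upper semicontinuous. Almost surely, for all $V$, $l$, and $s$,*
$$\lim_{k\to\infty}k^{-1}\log\|\Phi_V(k,l;s)\|=\lambda_V(s).$$

*Proof.* The matrices are bounded, locally uniformly in $s$, and their diagonal entries are at least $\mu$. Hence $\lambda_V\ge\log\mu$ is an infimum of continuous functions. Kingman's subadditive ergodic theorem [14] gives the limit for all rational $s$. Any $s$ has a rational approximation $s'$ with $e^{-\varepsilon}s\le s'\le e^\varepsilon s$. Then $e^{-\varepsilon}A_k(s)\le A_k(s')\le e^\varepsilon A_k(s)$, which extends the limit to $s$. ∎

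### B. Exponential Convergence without a Threshold

**Theorem 1.** *Under Assumptions 1–3, the following hold almost surely, simultaneously for all initial times $k_0\ge0$.*

*(a) For every initial state with $x(k_0)\ne0$,*
$$\lim_{k\to\infty}\frac1k\log\|x(k)\|=\lambda_V(s^*)<0,\tag{3}$$
*where $V$ is the set of nodes that are ever infected.*

*(b) Let $\mathcal K$ be any compact set of initial states for each of which $V=[n]$. Then (2) holds on $\mathcal K$, with constants $\alpha$ and $\omega<1$ that depend on $\mathcal K$, $k_0$, and the realization of the rates.*

*Proof.* See Appendix B. ∎

**Remark 2.** If $G$ is strongly connected, part (b) applies to the set of states with $\|x\|\ge\varepsilon$ and $s\ge\varepsilon\mathbf 1$. Part (a) says that an outbreak reaching every node strictly overshoots the herd-immunity threshold. Unlike [1, Theorem 1], Theorem 1 restricts the time dependence of the rates. Section VI shows that some such restriction is needed.

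The rate in (3) can be bounded without any information on how quickly the process mixes.

**Corollary 1.** *In addition to Assumptions 1–3, suppose that $G$ is strongly connected, that $\tau=0$ almost surely, and that $h\gamma_i(k)\ge\mu$ for all $i,k$. Let $\varepsilon,\eta\in(0,1)$. With probability at least $1-C\eta^c$, every trajectory with $s(0),x(0)\ge\varepsilon\mathbf 1$ has $\lambda(s^*)<-\eta$. Here $c>0$ depends only on $n$, and $C$ only on $n,\mu,L,\varepsilon$.*

**Corollary 2.** *Let $\beta_{ij}(k)=f_{ij}(\xi+k\nu)$ and $\gamma_i(k)=g_i(\xi+k\nu)$, where $f_{ij},g_i$ are $C^\infty$ functions on $\mathbb R^m/\mathbb Z^m$ and $1,\nu_1,\dots,\nu_m$ are rationally independent. Suppose that each $f_{ij}$ is everywhere positive or identically zero, that $h\sum_jf_{ij}\le1$, and that $0<hg_i<1$. Then (a) and (b) hold for every phase $\xi$, with $\lambda_V$ defined by a uniformly distributed phase.*

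*Proof.* See Appendix C for both corollaries. ∎

These results answer questions (i) and (ii).

## IV. Recurrence of Smooth Families

In this section we exclude exceptional parameters. For $d=0$, the next statement is the theorem of Kesten and Atkinson [9], [10].

**Theorem 2.** *For every $d$ there is an integer $p\ge1$ with the following property. Let $(\varphi_k)$ be a stationary ergodic sequence in $C^p(Q_d)$ with $\mathbb E\|\varphi_0\|_{C^p}<\infty$, and let $S_k=\sum_{0\le j<k}\varphi_j$. Almost surely, for all $\theta\in Q_d$,*
$$S_k(\theta)\to-\infty\quad\Longrightarrow\quad\mathbb E\varphi_0(\theta)<0.$$

**Remark 3.** The order $p$ must grow with $d$. For each $p$, [12] constructs a zero-mean $C^p$ function $f$ on a torus whose sums along one orbit of a minimal rotation tend to $+\infty$. Taking $\varphi_k(\theta)=-f(\theta+\xi+k\nu)$, with $\xi$ uniform and $\nu$ the rotation vector, gives an exceptional $\theta$ in every realization.

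We deduce Theorem 2 from a deterministic inequality.

**Definition 2.** A *marked path* of length $N$ consists of functions $X_0,\dots,X_N$ on $Q_d$ with $\|X_{l+1}-X_l\|\le1$, and a set $\mathcal T\subseteq\{0,\dots,N-1\}$ of marked times. Each $t\in\mathcal T$ has a point $\theta_t\in Q_d$ and a *drop* $a_t>0$ such that
$$X_l(\theta_t)\le X_t(\theta_t)-a_t\qquad(t<l\le N).\tag{4}$$
Its *mass* and *height* are
$$\mathsf m=\sum_{t\in\mathcal T}a_t,\qquad
\mathsf b=\max_{t\in\mathcal T,\ l\le t}\big[X_l(\theta_t)-X_t(\theta_t)+a_t\big].$$
Both are zero if $\mathcal T$ is empty.

Note that $a_t\le1$ and $\mathsf b\le N$. If all the points $\theta_t$ coincide, the drops add up, so $\mathsf m\le\mathsf b$. A weaker form of this bound survives when the points move.

**Proposition 2.** *For every $d$ there are $p\ge1$ and $c,C>0$ such that every marked path on $Q_d$ with $\|X_{l+1}-X_l\|_{C^p}\le1$ for all $l$ satisfies $\mathsf m\le CN(\mathsf b/N)^c$.*

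*Proof.* See Appendix A. ∎

*Proof of Theorem 2.* Apply Birkhoff's theorem on a countable dense subset of $Q_d$ and to $\|\varphi_k\|_{C^1}$. It follows that, almost surely,
$$\|S_k-k\,\mathbb E\varphi_0\|=o(k).\tag{5}$$
It therefore suffices to exclude points of the compact set $Z=\{\theta:\mathbb E\varphi_0(\theta)=0\}$.

Fix $a>0$. Let $E_t$ be the event that some $\theta\in Z$ satisfies $S_l(\theta)\le S_t(\theta)-a$ for all $l>t$. By compactness, $E_t$ is the intersection of its finite-horizon versions, so it is measurable.

For $k<N$, split $\varphi_k$ into $n_k=\max(1,\lceil\|\varphi_k\|_{C^p}\rceil)$ equal steps. Whenever $E_t$ occurs, mark the start of the first step of $\varphi_t$, using a witnessing point and the drop $a/n_t$. This gives a marked path whose length is between $N$ and $O(N)$ and whose height is $o(N)$, by (5). By Proposition 2, its mass is $o(N)$. Birkhoff's theorem now gives $\mathbb E[1_{E_0}\,a/n_0]=0$, so $\mathbb P(E_0)=0$.

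If $S_k(\theta)\to-\infty$ for some $\theta\in Z$, let $t$ be the last time at which $S_k(\theta)$ is maximal. Then $E_t$ occurs for some rational $a>0$. The union of these countably many events has probability zero. ∎

## V. Eradication with Finite Effort

The guarantees for the eradication strategies of [1] require the control to stay in force. We now replace $\gamma_i(k)$ by $\gamma_i(k)+u_i(k)$, where
$$0<h\big(\gamma_i(k)+u_i(k)\big)\le1,\qquad\sum_k|u_i(k)|<\infty.\tag{6}$$
This includes every admissible strategy that is eventually switched off. It also includes admissible feedback proportional to the daily confirmed cases at node $i$, whatever the testing delay, if each individual is counted at most once.

**Corollary 3.** *Under Assumptions 1–3, almost surely, $x(k)\to0$ exponentially for every initial state and every input satisfying (6). If $x(k)$ never vanishes, then (3) holds, where $V$ is the set of nodes infected at all large times and $\lambda_V$ is the exponent of the uncontrolled rates.*

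*Proof.* Put $\delta_k=h\max_i|u_i(k)|/\mu$, and restart at a time after which $\delta_k\le1/2$. The controlled transition matrix lies between $(1-\delta_k)A_k(s(k))$ and $(1+\delta_k)A_k(s(k))$. The products $\prod_k(1\pm\delta_k)$ converge to positive limits, and the healing rates still have infinite sum. Thus the proof of Theorem 1(a) applies, with its two comparisons changed only by constant factors. ∎

This answers question (iii). It also shows that, if every node stays infected, no input satisfying (6) can bring the final state exactly to the threshold, even with knowledge of all future rates.

## VI. A Nonstationary Example

Take $n=h=1$ and $\gamma=1/4$, and set
$$x(k)=\frac1{(k+10)(k+11)},\qquad r(k)=\frac12-\frac1{4(k+10)},$$
$$s(k)=1-x(k)-r(k),\qquad\beta(k)=\frac1{s(k)}\Big(\frac14-\frac2{k+12}\Big).$$
Then $r(k+1)-r(k)=x(k)/4$ and $x(k+1)/x(k)=3/4+s(k)\beta(k)$, so (1) holds. Since $1/2<s(k)<1$, we have $\beta(k)\in[1/12,1/2]$. Moreover $\beta(k)\to1/2$.

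Thus a convergent infection rate can produce decay of order $k^{-2}$, and Assumption 2 cannot simply be deleted. The same sequence is a possible realization of i.i.d. uniform rates on $[1/12,1/2]$. Hence Theorem 1 cannot hold for every realization.

## VII. Conclusion

For stationary ergodic rates satisfying Assumptions 1 and 3, we showed that SIR epidemics almost surely die out exponentially from every initial state, without symmetry or a threshold condition, and we identified the rate. We do not know whether the moment condition in Assumption 3 can be removed. We have not tried to optimize the exponent in Corollary 1 or the smoothness order in Theorem 2.

## References

[1] C. Zhang, H. Leung, B. Butler, and P. E. Paré, "Estimation and distributed eradication of SIR epidemics on networks," arXiv:2102.12549, 2021.

[2] V. S. Bokharaie, O. Mason, and F. Wirth, "Spread of epidemics in time-dependent networks," *Proc. MTNS*, 2010.

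[3] S. Gracy, P. E. Paré, H. Sandberg, and K. H. Johansson, "Analysis and distributed control of periodic epidemic processes," *IEEE Trans. Control Netw. Syst.*, vol. 8, 2021.

[4] P. E. Paré, C. L. Beck, and A. Nedić, "Epidemic processes over time-varying networks," arXiv:1609.05128.

[5] W. Mei, S. Mohagheghi, S. Zampieri, and F. Bullo, "On the dynamics of deterministic epidemic propagation over networks," arXiv:1701.03137.

[6] A. R. Hota, J. Godbole, and P. E. Paré, "A closed-loop framework for inference, prediction, and control of SIR epidemics on networks," *IEEE Trans. Netw. Sci. Eng.*, vol. 8, 2021.

[7] N. Bacaër and M. G. M. Gomes, "On the final size of epidemics with seasonality," *Bull. Math. Biol.*, vol. 71, 2009.

[8] A. Ed-Darraz and M. Khaladi, "On the final size of epidemics in random environment," *Math. Biosci.*, vol. 266, 2015.

[9] H. Kesten, "Sums of stationary sequences cannot grow slower than linearly," *Proc. Amer. Math. Soc.*, vol. 49, 1975.

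[10] G. Atkinson, "Recurrence of co-cycles and random walks," *J. London Math. Soc.*, vol. 13, 1976.

[11] P. Bougerol and N. Picard, "Strict stationarity of generalized autoregressive processes," *Ann. Probab.*, vol. 20, 1992.

[12] K. Frączek and M. Lemańczyk, "On Hausdorff dimension of the set of closed orbits for a cylindrical transformation," arXiv:1006.4498.

[13] N. G. Moshchevitin, "Recurrence of the integral of a smooth conditionally periodic function," *Math. Notes*, vol. 63, 1998.

[14] J. F. C. Kingman, "The ergodic theory of subadditive stochastic processes," *J. Roy. Statist. Soc. B*, vol. 30, 1968.

[15] Y. Yomdin, "Volume growth and entropy," *Israel J. Math.*, vol. 57, 1987.

[16] J. Pila and A. J. Wilkie, "The rational points of a definable set," *Duke Math. J.*, vol. 133, 2006.

[17] P. Manselli and C. Pucci, "Maximum length of steepest descent curves for quasi-convex functions," *Geom. Dedicata*, vol. 38, 1991.

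[18] D. Ruelle, "Analyticity properties of the characteristic exponents of random matrix products," *Adv. Math.*, vol. 32, 1979.

## Appendix

### A. Proof of Proposition 2

Repeated reparametrization, and induction on dimension through algebraic hypersurfaces, are ideas from [15], [16]. For linear functions, the inequality is related to length bounds for steepest descent curves [17]. No result of these papers is used. Notation introduced in this subsection is local to it.

Let $\mathcal P_\ell$ be the space of polynomials of degree at most $\ell$. We first prove the following statement.

**Claim.** *For each $d$ there is $c_d\in(0,1]$, independent of $\ell$, such that every marked path on $Q_d$ with steps in $\mathcal P_\ell$ satisfies $\mathsf m\le C(d,\ell)\,N(\mathsf b/N)^{c_d}$.*

Only differences of the $X_l$ matter, so we take $X_0=0$. Deleting marks, or restricting to a time interval, gives a marked path of no greater height.

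We also use a *perturbation rule*. Suppose that functions $Y_l$ on some cube and points $\theta'_t$ satisfy $\|Y_{l+1}-Y_l\|\le1+\varepsilon$ and
$$\big|(Y_{l+1}-Y_l)(\theta_t')-(X_{l+1}-X_l)(\theta_t)\big|\le\varepsilon$$
for all $l$ and all $t\in\mathcal T$. Summing over steps shows that $(Y_l-\varepsilon l)/(1+2\varepsilon)$ is a marked path with drops $a_t/(1+2\varepsilon)$ and height at most $\mathsf b+2\varepsilon N$.

For $d=0$ we have $\mathsf m\le\mathsf b$, so $c_0=1$. Let $d\ge1$ and assume the Claim for $d-1$. Put $\alpha=c_{d-1}/(2d)$, fix an integer $m>d/\alpha$, and set $R=\ell m^{d-1}$. In Steps 1–5, constants depend only on $d$ and $\ell$.

**Step 1: Charts.** Give the variable $u_i$ weight $m^{i-1}$. A *chart* is a map $\psi$ with $\psi(Q_d)\subseteq Q_d$ and
$$\psi_i(u)=w_iu_i+P_i(u_1,\dots,u_{i-1}),$$
where $w_i>0$ and $P_i$ is a polynomial of weighted degree at most $m^{i-1}$. Put $v(\psi)=\prod_iw_i\le1$.

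Charts are diffeomorphisms of $\mathbb R^d$. They are closed under composition, and $v$ is multiplicative. If $g\in\mathcal P_\ell$, then $g\circ\psi\in\mathcal P_R$. A chart has $\Delta$ coefficients, where $\Delta$ depends only on $d$, and they are bounded because $\psi(Q_d)\subseteq Q_d$.

By Cramer's rule, the inverse of the Jacobian of $\psi$ has norm at most $C/v(\psi)$ on $2Q_d$. Following $\psi^{-1}$ along a segment therefore gives
$$\|\psi^{-1}(\theta)-u\|\le C\|\theta-\psi(u)\|/v(\psi)\tag{7}$$
for $u\in Q_d$, provided that the right side is less than one.

**Step 2: Covering a sublevel set.** *There is $\varepsilon_0\in(0,1)$ such that, for every $q\in\mathcal P_R$ with $\|q\|=1$, the set $\{u\in Q_d:|q(u)|\le\varepsilon_0\}$ is covered by finitely many chart images $\chi_j(Q_d)$ with*
$$v(\chi_j)\ge\varepsilon_0,\qquad\sum_jv(\chi_j)^\alpha\le\tfrac12.\tag{8}$$

First consider the zeros of a fixed $q$. At each zero, either the leading coefficient of $q$ in $u_d$ vanishes, or some $\partial_d^jq$ vanishes while $\partial_d^{j+1}q$ does not. In the first case, repeat the argument with that coefficient. By the implicit function theorem, the zeros in $(-1,1)^d$ are then covered by countably many pieces
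$$\{u\in(-1,1)^d:\ (u_1,\dots,u_{i-1})\in K,\ u_i=F(u_1,\dots,u_{i-1})\}.$$
Here $K\subset(-1,1)^{i-1}$ is a compact cube, and $F$ is smooth near $K$ with values in $(-1,1)$.

Cover $K$ by $O(\sigma^{-(i-1)})$ open cubes of half-side $\sigma$ with centers $z\in K$. Let $T_z$ be the Taylor polynomial of degree $m$ of $F(z+\cdot)$, and define
$$\chi_j(u)=z_j+\sigma u_j\ \ (j<i),\qquad\chi_j(u)=u_j\ \ (j>i),$$
$$\chi_i(u)=\sigma^mu_i+T_z(\sigma u_1,\dots,\sigma u_{i-1}).$$
For small $\sigma$ these are charts. The interiors of their images cover the piece, since the Taylor error is $O(\sigma^{m+1})$. Their total $\sum v(\chi)^\alpha$ is $O(\sigma^{\alpha m-d})$, which is arbitrarily small. Each face of $Q_d$ lies in the relative interior of a thin slab, which is also a chart image with arbitrarily small $v$.

Thus the compact zero set of $q$ in $Q_d$ has a cover by relative interiors of chart images with total at most $1/2$. Take a finite subcover. Since $|q|$ is bounded below outside it, it also covers $\{|q'|\le\varepsilon\}$ for all $q'$ near $q$ and some $\varepsilon>0$. Compactness of the unit sphere of $\mathcal P_R$ gives $\varepsilon_0$.

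**Step 3: Thin charts carry little mass.** For an integer interval $J\subseteq\{0,\dots,N-1\}$, restrict the path to the $|J|$ steps starting in $J$, and keep only the marks with $\theta_t\in\psi(Q_d)$. Denote the resulting mass and height by $\mathsf m(J,\psi)$ and $\mathsf b(J,\psi)$. Then
$$\frac{\mathsf m(J,\psi)}{|J|}\le C\Big(\frac{\mathsf b(J,\psi)}{|J|}+v(\psi)^{1/d}\Big)^{c_{d-1}}.\tag{9}$$

Indeed, some $w_i$ is at most $v(\psi)^{1/d}$. Every point of $\psi(Q_d)$ is within $w_i$ of the image of the polynomial map $\Theta:Q_{d-1}\to Q_d$ given by
$$\Theta(u_1,\dots,u_{i-1},z_{i+1},\dots,z_d)=\big(\psi_1(u),\dots,\psi_{i-1}(u),P_i(u),z_{i+1},\dots,z_d\big).$$
The steps of $X$ are $C$-Lipschitz. The perturbation rule with $Y_l=X_l\circ\Theta$ and $\varepsilon=Cw_i$, followed by the induction hypothesis in degree $R$, gives (9).

We may assume that $\mathsf m=fN$ with $f\in(0,1]$. Choose $C_1\ge1$ so that, for all $\delta\in(0,1]$, the right side of (9) is at most $C_1\delta^{2\alpha}$ whenever $\mathsf b(J,\psi)\le\delta|J|$ and $v(\psi)\le\delta/\varepsilon_0$. Define $\delta$ by
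$$\delta^\alpha=f/(4C_1).$$
We will prove
$$fN\le C\delta^{-(2\Delta+d+2)}\,\mathsf b.\tag{10}$$
This gives the Claim with $1/c_d=1+(2\Delta+d+2)/\alpha$. Since (10) is immediate when $\mathsf b\ge\delta N$, assume that $\mathsf b<\delta N$.

**Step 4: Rich intervals.** Call $J$ *rich* if there is a chart $\psi$ with $v(\psi)\ge\delta$, $\;\mathsf b(J,\psi)\ge\delta|J|/3$, and
$$\max_{t\in\mathcal T\cap J,\ \theta_t\in\psi(Q_d)}|q(\psi^{-1}\theta_t)|\ge\varepsilon_0\|q\|\qquad\text{for all }q\in\mathcal P_R.\tag{11}$$
We show that the marks outside all rich intervals have mass less than $fN/2$.

Suppose not, and temporarily keep only those marks. Call $(J,\psi)$ *admissible* if
$$v(\psi)\ge\delta,\qquad\mathsf m(J,\psi)\ge\tfrac f2v(\psi)^\alpha|J|,\qquad\mathsf b(J,\psi)<\delta|J|.$$
The whole interval with the identity chart is admissible. Every admissible pair has $v(\psi)>\delta/\varepsilon_0$, since otherwise (9) gives $(f/2)\delta^\alpha\le C_1\delta^{2\alpha}=(f/4)\delta^\alpha$.

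Choose an admissible pair with $|J|$ minimal. If (11) fails, Step 2 covers the points $\psi^{-1}\theta_t$ by images of charts $\chi_j$. By (8), one of them satisfies
$$\mathsf m(J,\psi\circ\chi_j)\ge v(\chi_j)^\alpha\,\mathsf m(J,\psi).$$
The pair $(J,\psi\circ\chi_j)$ is again admissible, and $v$ has decreased by a factor of at least two. After finitely many such replacements, (11) holds.

We have $|J|\ge2$, because $|J|=1$ would give
$$\mathsf b(J,\psi)=\mathsf m(J,\psi)\ge(f/2)\delta^\alpha\ge\delta^{2\alpha}\ge\delta.$$
Split $J$ into two intervals of length at least $|J|/3$. One of them, $J'$, inherits the mass condition. By minimality $(J',\psi)$ is not admissible, so
$$\mathsf b(J,\psi)\ge\mathsf b(J',\psi)\ge\delta|J'|\ge\delta|J|/3.$$
Restoring the deleted marks preserves this inequality and (11). Hence $J$ is rich and contains one of the marks we kept, a contradiction.

As $a_t\le1$, the rich intervals cover at least $fN/2$ times. Selecting them greedily by decreasing length gives disjoint rich intervals of total length at least $fN/6$.

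**Step 5: A common decreasing functional.** For each selected $J$, fix a chart $\psi_J$ as above. The height condition and (4) give a time $l_J\in J$ and a marked point $\theta_J^0$ of $(J,\psi_J)$ such that
$$(X_l-X_{l_J})(\theta_J^0)\le-\delta|J|/3\qquad(l>\max J).\tag{12}$$

Let $D=\dim\mathcal P_R$. Among the points $\psi_J^{-1}\theta_t$ in (11), choose $u_J^1,\dots,u_J^D$ maximizing the absolute determinant of the evaluation matrix of a basis of $\mathcal P_R$. The determinant is nonzero by (11). By maximality, the associated Lagrange polynomials are bounded by one at all the points in (11). Hence
$$\sum_{j=1}^D|q(u_J^j)|\ge\varepsilon_0\|q\|\qquad(q\in\mathcal P_R).\tag{13}$$
Write $\theta_J^j=\psi_J(u_J^j)$ for $j\ge1$, and $u_J^0=\psi_J^{-1}\theta_J^0$.

Let $\sigma>0$ be a small constant, fixed below. Sort the intervals into classes within which:

- the coefficients of $\psi_J$ agree to within $\sigma\delta^2$;
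- the points $u_J^0$ agree to within $\sigma\delta$;
- for each $j\ge1$, the points $u_J^j$ agree to within $\sigma$.

At most $C(\sigma)\delta^{-(2\Delta+d)}$ classes are needed. The exponent does not depend on $\ell$.

Fix a class, and let $\psi,u^0,\dots,u^D$ be the data of one member. For $g\in\mathcal P_\ell$, put $q=g\circ\psi$ and define the linear functional
$$\Lambda(g)=q(u^0)+\frac\delta{12D}\sum_{j=1}^Dq(u^j).$$
For any $J$ in the class, (7) gives $\|\psi^{-1}\theta_J^j-u_J^j\|\le C\sigma\delta$ for $0\le j\le D$. Since $q$ is $C\|q\|$-Lipschitz on $2Q_d$,
$$|g(\theta_J^0)-q(u^0)|\le C\sigma\delta\|q\|,\qquad|g(\theta_J^j)-q(u^j)|\le C\sigma\|q\|\quad(j\ge1),$$
where $C$ does not depend on $\sigma$. The identity $t=2t^+-|t|$ and (13) now give
$$\Lambda(g)\le g(\theta_J^0)+\frac\delta{6D}\sum_{j=1}^Dg(\theta_J^j)^++\delta\Big(2C\sigma-\frac{\varepsilon_0}{12D}\Big)\|q\|.$$
Fix $\sigma$ so small that (7) applies and the last term is nonpositive. Then, for every $J$ in the class,
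$$\Lambda(g)\le g(\theta_J^0)+\frac\delta6\max_{1\le j\le D}g(\theta_J^j)^+.\tag{14}$$

List the class in time order as $J_1,\dots,J_K$, and write $l_i=l_{J_i}$. For $g=X_{l_{i+1}}-X_{l_i}$ and any marked $t\in J_i$, (4) gives $g(\theta_t)\le(X_t-X_{l_i})(\theta_t)\le|J_i|$. By (12) and (14),
$$\Lambda(X_{l_{i+1}}-X_{l_i})\le-\delta|J_i|/6.$$
On the other hand, $X_{l_1}-X_{l_K}$ is at most $\mathsf b+|J_K|$ at every marked point of $J_K$. Telescoping and applying (14) with $J=J_K$ gives
$$\frac\delta6\sum_{i<K}|J_i|\le\Lambda(X_{l_1}-X_{l_K})\le2(\mathsf b+|J_K|).$$
Richness gives $|J_K|\le3\mathsf b/\delta$, so the class has total length at most $51\,\mathsf b/\delta^2$. Summing over the classes proves (10), and hence the Claim.

**Step 6: Smooth steps.** Take $p>d/c_d$, and put $\eta=\mathsf b/N$, which we may assume positive. Divide $Q_d$ into $O(\eta^{-d/p})$ equal cubes of side $O(\eta^{1/p})$. On each cube, keep the marks whose points lie there, and replace every step by its Taylor polynomial of degree $p-1$. The error is $O(\eta)$. After rescaling the cube, the perturbation rule and the Claim bound its mass by $CN\eta^{c_d}$. Summing gives Proposition 2 with $c=c_d-d/p$. ∎

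### B. Proof of Theorem 1

We first express the growth of the matrix products as a sum of smooth functions. The method is the usual projective contraction argument for positive matrices; compare [18].

**Lemma 2.** *Under Assumptions 1–3, let $W$ induce a strongly connected subgraph of $G$, possibly a single node. Let $\zeta\in(0,1)$ and $Y=[\log\zeta,0]^W$. There are a stationary ergodic sequence of smooth functions $\varphi_k$ on $Y$ and random positive probability vectors $\pi(y)$ such that*
$$S_k(y):=\sum_{0\le j<k}\varphi_j(y)=\log\big(\mathbf 1^\top\Phi_W(k,0;e^y)\,\pi(y)\big).\tag{15}$$
*Moreover, $\mathbb E\varphi_0(y)=\lambda_W(e^y)$ and $\mathbb E\|\varphi_0\|_{C^p}<\infty$ for all $p$. If $\tau=0$ almost surely, then $\|\varphi_0\|_{C^p}$ is bounded by a constant depending only on $n,\mu,L,\zeta,p$.*

*Proof.* For $z\in\mathbb R^W$, put $F_k(z,y)=\log(A_k(e^y)_We^z)$ and $\operatorname{osc}z=\max_iz_i-\min_iz_i$. Each component of $F_k$ is the logarithm of a nonnegative combination of exponentials of linear forms with coefficients in $\{0,1\}$. Its derivatives of positive order are therefore cumulants of $\{0,1\}$-valued variables, and are bounded by constants depending only on the order. Also, $F_k$ commutes with adding multiples of $\mathbf 1$ to $z$. Its Jacobian $\partial_zF_k$ is row stochastic and so does not increase $\operatorname{osc}$.

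The matrix product over one block of a complete window is at least $\zeta\mu^L$ on the diagonal and on every link within $W$. Hence the product $\Pi$ over the window has all entries between $a_0=(\zeta\mu^L)^n$ and $a_1=2^{nL}$. The values of the map $z\mapsto\log(\Pi e^z)$ thus have oscillation at most $\log(a_1/a_0)$. Each row of its Jacobian is at least $a_0/a_1$ times the probability vector $e^z/\mathbf 1^\top e^z$. So the Jacobian contracts $\operatorname{osc}$ by the factor $\kappa=1-a_0/a_1$.

Let $H(j,k)$ be the largest number of disjoint complete windows strictly between times $j$ and $k$. Divide this interval into about $\sqrt{k-j}$ pieces of about equal length. By Assumption 3, stationarity, and a union bound, the probability that some piece contains no complete window decays faster than any power of $k-j$. Therefore
$$\sum_{j<k}\|\kappa^{H(j,k)}\|_{L^q}<\infty\qquad\text{for all }q\ge1,\tag{16}$$
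and the sum does not depend on $k$.

Start from $z^m_{-m}=0$ and iterate the maps $F_k$, subtracting a multiple of $\mathbf 1$ at each step so that one fixed coordinate is zero. By the contraction, $z_k^m(y)$ almost surely converges uniformly on $Y$ as $m\to\infty$. Call the limit $z_k(y)$.

For a derivative $\partial^\iota$ in $y$ of positive order, the chain rule gives
$$\partial^\iota z^m_{k+1}=\partial_zF_k\,\partial^\iota z_k^m+R_k\quad\text{modulo multiples of }\mathbf 1,$$
where $R_k$ is bounded by a fixed polynomial in the sizes of the derivatives of $z_k^m$ of orders $1,\dots,|\iota|-1$. Since one coordinate of $z_k^m$ vanishes,
$$\|\partial^\iota z_k^m\|_\infty\le2\sum_{-m\le j<k}\kappa^{H(j,k)}\|R_j\|_\infty.$$
By (16), Hölder's inequality, and induction on $|\iota|$, the supremum over $Y$ of the left side is bounded in every $L^q$, uniformly in $m$ and $k$. Fatou's lemma and the Arzelà–Ascoli theorem, applied with one extra derivative, show that $z_k$ is smooth and that its derivatives of positive order have finite moments. If $\tau=0$, then $H(j,k)\ge\lfloor(k-j-1)/(nL)\rfloor$, and all these bounds are deterministic.

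Set
$$\varphi_k=\log\frac{\mathbf 1^\top A_k(e^y)_We^{z_k}}{\mathbf 1^\top e^{z_k}},\qquad\pi=\frac{e^{z_0}}{\mathbf 1^\top e^{z_0}}.$$
The function $\varphi_k$ takes values in $[\log\mu,\log2n]$, and the chain rule gives the stated bounds on its derivatives. It is a fixed measurable function of the shifted rate sequence, so $(\varphi_k)$ is stationary and ergodic. Telescoping gives (15). Birkhoff's theorem and Lemma 1 identify the mean. ∎

**Lemma 3.** *Under Assumptions 1–3, almost surely, for all $V$, all $l\ge0$, and all $s\in[0,1]^n$,*
$$\Phi_V(k,l;s)\to0\quad\Longrightarrow\quad\lambda_V(s)<0.$$

*Proof.* Apply Theorem 2 to the sequences of Lemma 2, for all $W$ and all $\zeta\in\{1/2,1/3,\dots\}$. We work on the resulting event of probability one.

Suppose that $\Phi_V(k,l;s)\to0$. Then also $\Phi_V(k,0;s)\to0$. Consider the graph on $V$ formed by the links $j\to i$ with $s_i>0$. Its strongly connected components $W$ put all the matrices $A_k(s)_V$ in a common block triangular form, and the product of each diagonal block tends to zero.

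If $s$ is positive on $W$, then (15) and Theorem 2 give $\lambda_W(s)<0$. Otherwise $W=\{i\}$ with $s_i=0$, and $\lambda_W(s)=\mathbb E\log(1-h\gamma_i(0))<0$.

Conjugation by a constant positive diagonal matrix preserves the exponent and can make the off-diagonal blocks uniformly as small as we wish. The exponent is an infimum of quantities continuous in the entries. It is therefore at most the exponent of the block diagonal part, which is $\max_W\lambda_W(s)<0$. ∎

*Proof of Theorem 1.* Work on the event where Lemmas 1 and 3 hold and $\sum_k\gamma_i(k)=\infty$ for all $i$. It has probability one, and the rest of the argument is deterministic.

(a) Since $s(k)$ and $r(k)$ are monotone, $x(k)$ converges. Its limit is zero, because $\sum_kh\gamma_i(k)x_i(k)\le1$.

The diagonal of $A_k$ is positive. So there is a time $k_1$ from which $x(k)$ is positive on $V$, and $x(k)$ is always zero outside $V$. Since $s(k)\ge s^*$,
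$$x_V(k)\ge\Phi_V(k,k_1;s^*)\,x_V(k_1).$$
Hence $\Phi_V(k,k_1;s^*)\to0$, and Lemma 3 gives $\lambda_V(s^*)<0$. The same inequality and Lemma 1 give $\liminf k^{-1}\log\|x(k)\|\ge\lambda_V(s^*)$.

For $\varepsilon>0$, choose $k_2$ with $s(k_2)<s^*+\varepsilon\mathbf 1$. Then
$$x_V(k)\le\Phi_V(k,k_2;s^*+\varepsilon\mathbf 1)\,x_V(k_2)\qquad(k\ge k_2).\tag{17}$$
Thus $\limsup k^{-1}\log\|x(k)\|\le\lambda_V(s^*+\varepsilon\mathbf 1)$. Letting $\varepsilon\to0$ and using upper semicontinuity proves (3).

(b) For a given state in $\mathcal K$, choose $\varepsilon$ with $\lambda(s^*+\varepsilon\mathbf 1)<0$, and then choose $k_2$ as above. By continuity, the inequality $s(k_2)<s^*+\varepsilon\mathbf 1$, with the same right side, holds for all nearby initial states. So does (17), with $V=[n]$. The matrices $A_k(s(k))$ for $k_0\le k<k_2$ are uniformly bounded, so (2) holds with common constants on this neighborhood. Finitely many such neighborhoods cover $\mathcal K$. ∎

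### C. Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Each trajectory in question has $\sum_k\mathbf 1^\top x(k)\le n/\mu$. It also has $x_j(k)\le1-\mu\varepsilon$ for all $j,k$, since $s_j(0)\ge\varepsilon$ and $r_j(1)\ge\mu\varepsilon$. Using $\log(1-t)\ge-t/(1-t)$ in (1), we obtain
$$s_i^*\ge\zeta:=\varepsilon e^{-n/(\mu^2\varepsilon)}.$$
Apply Lemma 2 with this $\zeta$ and $W=[n]$. Since $x(k)\ge\varepsilon\Phi_{[n]}(k,0;s^*)\mathbf 1$, the point $y=\log s^*$ satisfies $\sum_{k\ge0}e^{S_k(y)}\le Z:=n/(\mu\varepsilon)$.

Let $E_t$ be the event that some $y_t\in Y$ has
$$\lambda(e^{y_t})\ge-\eta\qquad\text{and}\qquad\sum_{l\ge t}e^{S_l(y_t)-S_t(y_t)}\le Z.$$
It is measurable by compactness, and it suffices to bound $\mathbb P(E_0)$.

Put $K=\lceil eZ\rceil+1$. On $E_t$, the set $U_t=\{l>t:S_l(y_t)>S_t(y_t)-1\}$ has at most $K-1$ elements. Choose $t'\in(t,t+K]$ outside $U_t$.

Fix the realization, and retain each of the times $0,\dots,N$ independently with probability $1/2$. Call $t\le N-K$ successful if $E_t$ occurs, both $t$ and $t'$ are retained, and no time in $U_t$ is retained. When $E_t$ occurs, this has probability at least $2^{-K-1}$. Hence some choice of retained times makes at least this fraction of those $t$ successful.

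Interpolate $S_l$ linearly between the retained times, and extend it as a constant at both ends. Each successful $t$ satisfies (4) at $y_t$ with drop $1/K$. By (5), the height is at most $\eta N+o(N)$. By Birkhoff's theorem, the mass is at least $2^{-K-1}K^{-1}\mathbb P(E_0)N-o(N)$. The steps obey the deterministic $C^p$ bound of Lemma 2. After rescaling, Proposition 2 gives $\mathbb P(E_0)\le C\eta^c$. ∎

*Proof of Corollary 2.* With $\xi$ uniform, Assumptions 1–3 hold with $L=1$ and $\tau=0$. For every phase, the healing rates have infinite sum. It therefore suffices to prove the conclusions of Lemmas 1 and 3 for every phase.

Lemma 1 holds on a dense set of phases. A sufficiently small change of phase multiplies each nonzero entry of $A_k(s)$ by a factor in $[e^{-\varepsilon},e^\varepsilon]$, uniformly in $k$. This extends it to all phases.

For Lemma 3, replace $\xi$ by $\xi+\xi'$ and treat $\xi'\in Q_m$ as an additional parameter. The logarithms of $1-hg_i$ and of the nonzero $f_{ij}$ have bounded derivatives of every order. Hence the proof of Lemma 2 gives smooth functions $\varphi_k(y,\xi')$ with bounded derivatives and mean $\lambda_W(e^y)$. By Theorem 2, for almost every $\xi$, the implication used in Lemma 3 holds for all $(y,\xi')$. Fix one such $\xi$. As $\xi'$ ranges over $Q_m$, the phase $\xi+\xi'$ covers the whole torus. ∎
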